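\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{microtype,booktabs,array,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\setlist{itemsep=1pt,topsep=2pt,leftmargin=1.2em}

\title{The Price of Symmetry Is a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank model is blind to some directions, and it loses whatever signal lies in them. We turn this observation into a short proof of a theorem of Chlon and Chlon: in a Gaussian problem with a rank-$k$ bilinear predictor, insisting on symmetry raises the best log loss by exactly $(U_k-I_k)/(2\sigma^2)$. Here $U_k$ is the energy of the $k$ strongest directions, and $I_k$ is that of the best whole blocks that fit in the budget. The original proof combines the Eckart--Young theorem with Schur's description of the matrices that commute with a group. Ours uses neither. It applies rank--nullity and the definition of irreducibility to the kernel of the model, and it obtains the unrestricted optimum as the case of the trivial group. The same count proves the versions for repeated blocks and for attention heads, with no need for a compact group or for inequivalent or absolutely irreducible blocks.
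\end{abstract}

\section{Introduction}\label{sec:intro}

A small model has to leave something out, and a small model that must respect a symmetry has less choice about what. \citet{chlon2026} measured the difference exactly. In their problem the symmetry divides the directions of a target matrix into blocks, and capacity is a bound $k$ on rank. The best model recovers the energy $U_k$ of the $k$ strongest directions. The best symmetric model recovers the energy $I_k$ of the best packing of whole blocks.

Both values are easy to reach: keep the chosen part of the target and drop the rest. The content of the theorem is that nothing does better, and the original proof takes this from two classical results. The Eckart--Young theorem~\citep{eckart1936} bounds the unrestricted models. Schur's lemma lists the symmetric ones, so that they can be optimised separately.

We prove both bounds with one count, and we never list the symmetric models. Add the blocks one at a time, strongest first, and watch the kernel of a symmetric model grow. At each block it grows by the full size of the block or not at all. In the first case the model loses at least the energy of that block. In the second it spends the size of the block from its budget. These are the two choices of a knapsack problem.

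\paragraph{Contributions.}
\begin{itemize}
  \item \textbf{A proof from the definitions} (Section~\ref{sec:theorem}) of the main theorem of \citet[Theorem~3.1]{chlon2026}. It covers their extension to repeated blocks as well.
  \item \textbf{Attention heads} (Section~\ref{sec:attention}): the same count proves their head-dimension gap for every invariant square-integrable similarity, including the case of planar rotations that they leave untreated.
\end{itemize}

\section{The idea: kernels and chains}\label{sec:idea}

\paragraph{Kernels.} Let $M$ approximate a target $M_\star$. If $Mv=0$, the error in direction $v$ is $M_\star v$, whatever else $M$ does. The squared Frobenius norm of a matrix $A$ is $\sum_i\|Av_i\|^2$ for any orthonormal basis $(v_i)$, so
\begin{equation}\label{eq:test}
  \|M_\star-M\|_F^2\ \ge\ \sum_i\|M_\star v_i\|^2
  \qquad\text{for any orthonormal vectors } v_i\in\ker M .
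\end{equation}
It remains to choose these vectors well.

\paragraph{Chains.} The kernel need not line up with the blocks. For example, let rotations act on two copies of $\R^3$, and take $M_\star(x,y)=(2x,y)$ and $M(x,y)=(x+y,x+y)$. The kernel $\{(x,-x)\}$ contains neither copy. This does no harm, because a mixture of blocks is at least as strong as the weakest block in it. We therefore charge each kernel vector to the weakest block it touches. Here all three kernel dimensions are charged to the second copy, so $M$ does no better than the model that drops that copy. In general the charges are read from the chain formed by the strongest block, the two strongest blocks, and so on.

\paragraph{No symmetry is a special case.} For the trivial group, blocks are lines and every model is symmetric. A bound for symmetric models that allows equivalent blocks therefore contains the bound for unrestricted models.

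\section{The exact price from one count}\label{sec:theorem}

\subsection{Construction}\label{sec:construction}

We use the model and notation of \citet{chlon2026}, under weaker hypotheses (Remark~\ref{rem:original}).

\paragraph{Blocks.} Let $G$ be any group and $\rho:G\to O(V)$ a representation on a real inner product space of dimension $d$. Fix an orthogonal decomposition $V=V_1\oplus\cdots\oplus V_m$ into \emph{irreducible} blocks: each $V_a$ is nonzero and invariant, and its only invariant subspaces are $0$ and $V_a$. Write $d_a=\dim V_a$ and $P_a$ for the orthogonal projection onto $V_a$. Since all blocks are invariant, $P_a$ commutes with $\rho(G)$. The target, with its blocks numbered strongest first, is
\begin{equation}\label{eq:target}
  M_\star=\sum_a\lambda_aP_a,\qquad \lambda_1\ge\cdots\ge\lambda_m\ge0 .
\end{equation}

\paragraph{Task.} The input $X$ is a standard Gaussian in the space $\Sym(V)$ of symmetric matrices with the Frobenius inner product, and $g\cdot X=\rho(g)X\rho(g)^\top$. Fix $\sigma>0$. For $M\in\Sym(V)$ put
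\begin{equation}
  q_M(\,\cdot\mid X)=N\big(\inner{M}{X}_F,\ \sigma^2\big),\qquad
  \F_k=\{q_M:\ M\succeq0,\ \rank M\le k\}.
\end{equation}
The label $Y$ is drawn from $q_{M_\star}(\,\cdot\mid X)$. The joint law $P$ is invariant, because each $g$ acts on $\Sym(V)$ as an isometry fixing $M_\star$. The subclass $\F_k^G$ holds the \emph{symmetric} predictors, those with $q_M(\,\cdot\mid g\cdot X)=q_M(\,\cdot\mid X)$ almost surely for each $g$. With log loss $R_P(q)=-\E\log q(Y\mid X)$, the price of symmetry is
\begin{equation}\label{eq:gap}
  \delta_G(\F_k;P)=\inf_{q\in\F_k^G}R_P(q)-\inf_{q\in\F_k}R_P(q).
\end{equation}

\paragraph{Energies.} List each $\lambda_a^2$ with multiplicity $d_a$. Let $S$ be the sum of the whole list, $U_k$ the sum of its $k$ largest entries, and
\begin{equation}\label{eq:knapsack}
  I_k=\max\Big\{\sum_{a\in J}d_a\lambda_a^2\ :\ \sum_{a\in J}d_a\le k\Big\},
\end{equation}
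where $J$ ranges over sets of blocks.

\subsection{The theorem}

\begin{theorem}[Block-completion gap of Chlon and Chlon]\label{thm:main}
For $0\le k\le d$, both infima in \eqref{eq:gap} are attained, and
\begin{equation}\label{eq:main}
  \boxed{\ \delta_G(\F_k;P)=\frac{U_k-I_k}{2\sigma^2}.\ }
\end{equation}
In particular, all optimal predictors break the symmetry if and only if $U_k>I_k$.
\end{theorem}

\begin{proof}
\emph{Step 1: from predictors to matrices.} For $A\in\Sym(V)$ we have $\E[\inner{A}{X}_F^2]=\|A\|_F^2$. Taking $A=M_\star-M$ gives
\begin{equation}\label{eq:loss}
  R_P(q_M)-R_P(q_{M_\star})=\frac{\E[\inner{M_\star-M}{X}_F^2]}{2\sigma^2}=\frac{\|M_\star-M\|_F^2}{2\sigma^2}.
\end{equation}
Taking $A=\rho(g)^\top M\rho(g)-M$ shows that $q_M$ is symmetric exactly when $M$ commutes with $\rho(G)$.

\emph{Step 2: the count.} Let $q_M\in\F_k^G$, so that $\ker M$ is invariant. Put $K_0=0$ and
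\begin{equation}\label{eq:chain}
  K_a=\ker M\cap(V_1\oplus\cdots\oplus V_a),\qquad N_a=K_a\cap K_{a-1}^\perp .
\end{equation}
Then $\ker M$ is the orthogonal sum of the $N_a$. The map $P_a:K_a\to V_a$ has kernel $K_{a-1}$, and its image is invariant, hence $0$ or $V_a$. So $\dim N_a$ is $0$ or $d_a$, and the set $J=\{a:N_a=0\}$ fits the budget:
\begin{equation}\label{eq:budget}
  \sum_{a\in J}d_a=d-\dim\ker M=\rank M\le k .
\end{equation}
A unit vector $v\in N_a$ lies in the first $a$ blocks, so $\|M_\star v\|\ge\lambda_a$. Using orthonormal bases of the $N_a$ in \eqref{eq:test} gives
\begin{equation}\label{eq:bound}
  \|M_\star-M\|_F^2\ \ge\ \sum_{a\notin J}d_a\lambda_a^2\ \ge\ S-I_k .
\end{equation}
If $J^\star$ attains the maximum in \eqref{eq:knapsack}, then $\sum_{a\in J^\star}\lambda_aP_a$ gives a member of $\F_k^G$ with squared error exactly $S-I_k$.

\emph{Step 3: the trivial group.} Split each block into orthogonal lines and apply Step~2 to the trivial group. Every predictor is now symmetric and \eqref{eq:knapsack} becomes $U_k$, so the least squared error over $\F_k$ is $S-U_k$. By \eqref{eq:loss}, the difference of the two minima is \eqref{eq:main}.
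\end{proof}

In words: every block is paid for, either with $d_a$ units of rank in \eqref{eq:budget} or with at least $d_a\lambda_a^2$ of error in \eqref{eq:bound}. Without symmetry, the choice is made one direction at a time.

\subsection{Simple cases}

\begin{remark}[Inequivalent blocks: the original statement]\label{rem:original}
\citet{chlon2026} take $G$ compact, all $\lambda_a>0$, and the blocks absolutely irreducible and pairwise inequivalent. They leave orthogonality implicit, and it holds for the usual reason, the elementary half of Schur's lemma. If $W$ and $W'$ are irreducible subspaces, orthogonal projection from $W$ to $W'$ commutes with the action, because $W'$ and its orthogonal complement are invariant. Its kernel and image are then invariant, so it is zero or an isomorphism. Thus inequivalent irreducible subspaces are orthogonal, and Theorem~\ref{thm:main} applies.

Their statement also says that a symmetric model pays the full rank of each block it uses. This is \eqref{eq:budget}. Indeed, a nonzero $N_a$ is invariant and $P_a$ maps it isomorphically onto $V_a$. It is therefore orthogonal to all the other blocks, and so equals $V_a$. Hence $\ker M=\bigoplus_{a\notin J}V_a$ and $J=\{a:MV_a\ne0\}$.
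\end{remark}

\begin{corollary}[Repeated blocks]\label{cor:repeated}
Let $V$ be the orthogonal sum of spaces $W_b\otimes\R^{m_b}$, where $G$ acts irreducibly on $W_b$ and trivially on $\R^{m_b}$, and write $w_b=\dim W_b$. Let $M_\star=\bigoplus_bI_{W_b}\otimes A_b$, where $A_b\succeq0$ has eigenvalues $\lambda_{b,1}\ge\cdots\ge\lambda_{b,m_b}$. Then \eqref{eq:main} holds with $U_k$ the sum of the $k$ largest squared eigenvalues of $M_\star$ and
\[
  I_k=\max\Big\{\sum_bw_b\sum_{j\le r_b}\lambda_{b,j}^2\ :\ r_b\in\{0,\dots,m_b\},\ \sum_bw_br_b\le k\Big\}.
\]
\end{corollary}

\begin{proof}
Take as blocks the spaces $W_b\otimes e_{b,j}$, with $(e_{b,j})_j$ an orthonormal eigenbasis of $A_b$. Blocks with the same $b$ have the same size, so a packing that uses $r_b$ of them does best with the first $r_b$.
\end{proof}

This is Theorem~A.3 of \citet{chlon2026}.

\begin{remark}[Every invariant target is covered]\label{rem:any}
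Any $M_\star\succeq0$ that commutes with $\rho(G)$ has the form \eqref{eq:target}. Its eigenspaces are invariant. To split one into blocks, remove a nonzero invariant subspace of least dimension, pass to its orthogonal complement in the eigenspace, and repeat.
\end{remark}

\section{Attention heads obey the same count}\label{sec:attention}

The count looks at finitely many blocks at a time, so it also works in infinite dimensions.

\paragraph{Heads.} Let any group $G$ act by measure-preserving maps on a probability space $(\X,\mu)$. Call a similarity $s\in L^2(\mu\otimes\mu)$ \emph{invariant} if, for each $g$, $s(gx,gy)=s(x,y)$ almost everywhere. Fix an invariant target $\kappa$. Draw $x$ and $y$ independently from $\mu$, and then $Y$ from $N(\kappa(x,y),\sigma^2)$. A head in $\Hd_k$ predicts $N(s(x,y),\sigma^2)$, where
\begin{equation}\label{eq:head}
  s(x,y)=\sum_{t=1}^k\phi_{Q,t}(x)\,\phi_{K,t}(y),\qquad \phi_{Q,t},\phi_{K,t}\in L^2(\mu).
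\end{equation}
The head is symmetric when $s$ is invariant, and $\delta_G(\Hd_k;P)$ is defined as in \eqref{eq:gap}.

\paragraph{Similarities are operators.} Write $(T_sf)(x)=\int s(x,y)f(y)\,d\mu(y)$ and $(\rho(g)f)(x)=f(g^{-1}x)$. Parseval's identity gives
\begin{equation}\label{eq:hs}
  \E[s(x,y)^2]=\sum_i\|T_sf_i\|^2=:\|T_s\|_{\HS}^2
\end{equation}
for any orthonormal basis $(f_i)$ of $L^2(\mu)$. A change of variables shows that $\rho(g)^{-1}T_s\rho(g)$ is the operator of $s(gx,gy)$. So $s$ is invariant exactly when $T_s$ commutes with $\rho(G)$.

\paragraph{Blocks.} Put $T=T_\kappa$ and suppose that
\begin{equation}\label{eq:blocks}
  T^*T=\sum_a\lambda_a^2P_a,\qquad \lambda_a\ne0,
\end{equation}
where the $P_a$ project onto finitely or countably many orthogonal irreducible subspaces $V_a$ of finite dimensions $d_a$. The hypothesis $T=\sum_a\lambda_aP_a$ of \citet[Theorem~4.2]{chlon2026} gives \eqref{eq:blocks} at once.\footnote{In fact \eqref{eq:blocks} holds for every invariant $\kappa$, even if $\kappa(x,y)\ne\kappa(y,x)$. The operator $T^*T$ is compact and positive. By the spectral theorem~\citep[Chapter~VI]{reed1980}, such an operator is the sum of its nonzero eigenvalues times the projections onto their eigenspaces, which are finite-dimensional and at most countable in number. Here the eigenspaces are invariant, and they split as in Remark~\ref{rem:any}.} Since $S=\sum_ad_a\lambda_a^2=\|T\|_{\HS}^2$ is finite, we can number the blocks so that $\lambda_1^2\ge\lambda_2^2\ge\cdots$. Define $U_k$ and $I_k$ as before, with $U_k=S$ if the list has fewer than $k$ entries. The maximum in \eqref{eq:knapsack} exists, because only the first $k$ blocks of each size up to $k$ need be considered.

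\begin{theorem}[Head-dimension gap]\label{thm:attention}
For every $k$,
\begin{equation}
  \delta_G(\Hd_k;P)=\frac{U_k-I_k}{2\sigma^2}.
\end{equation}
The set of optimal heads is preserved by $s\mapsto s(g\,\cdot,g\,\cdot)$, and it contains a symmetric head if and only if $U_k=I_k$.
\end{theorem}

\begin{proof}
The head \eqref{eq:head} has $T_sf=\sum_{t\le k}\inner{\phi_{K,t}}{f}\,\phi_{Q,t}$, which is the general form of a bounded operator of rank at most $k$. By \eqref{eq:hs}, its log loss exceeds that of the target by $\|T-T_s\|_{\HS}^2/(2\sigma^2)$.

Let $M=T_s$ come from a symmetric head. Define $K_a$ and $N_a$ by \eqref{eq:chain}, and let $J=\{a:N_a=0\}$. As in Step~2, the $N_a$ are mutually orthogonal and $\dim N_a$ is $0$ or $d_a$. Rank--nullity on the first $n$ blocks gives
\[
  \sum_{a\in J,\ a\le n}d_a=\sum_{a\le n}d_a-\dim K_n=\dim M(V_1\oplus\cdots\oplus V_n)\le k
\]
for every $n$, so $J$ fits the budget. A unit vector $v\in N_a$ has $\|(T-M)v\|^2=\inner{v}{T^*Tv}\ge\lambda_a^2$. Summing over orthonormal bases of the $N_a$,
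\[
  \|T-M\|_{\HS}^2\ \ge\ \sum_{a\notin J}d_a\lambda_a^2\ \ge\ S-I_k .
\]
For a best packing $J^\star$, the operator $T\sum_{a\in J^\star}P_a$ commutes with $\rho(G)$, has rank at most $k$, and has squared error $S-I_k$. The trivial group, with lines as blocks, gives the attained minimum $S-U_k$ over all heads. This proves the formula and the criterion for a symmetric optimum. Finally, $s(g\,\cdot,g\,\cdot)$ is a head with the same loss as $s$, since $g$ preserves $\mu$ and $\kappa$.
\end{proof}

In words: a head may use functions that lie outside all the blocks of the target, including further copies of those blocks. The count does not have to classify them, because it asks only which vectors in the span of the blocks the head sends to zero.

\begin{corollary}[Planar rotations]\label{cor:circle}
Let $SO(2)$ act on the circle with its uniform measure, and let
\[
  \kappa(x,y)=c_0+2\sum_{l\ge1}c_l\cos\big(l(x-y)-\theta_l\big),
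\]
with $c_0\ge c_1\ge\cdots>0$, $\sum_lc_l^2<\infty$ and arbitrary phases $\theta_l$. The price is zero for odd $k$. For $k=2j\ge2$ it is $\min\{c_j^2,\ c_0^2-c_j^2\}/(2\sigma^2)$.
\end{corollary}

\begin{proof}
The operator $T$ multiplies constants by $c_0$. On the irreducible plane spanned by $\cos lx$ and $\sin lx$, it is $c_l$ times a rotation. For odd $k$, the constants and the first $(k-1)/2$ planes carry energy $U_k$. For $k=2j$, put $C=2\sum_{1\le l<j}c_l^2$, so that $U_k=C+c_0^2+c_j^2$. A best packing takes the first $j-1$ planes and either the constants or plane $j$. Hence $I_k=C+\max\{c_0^2,2c_j^2\}$.
\end{proof}

\section{Scope, related work and limits}\label{sec:scope}

\paragraph{What is saved.} The original proof is already short on the page, because each of its two bounds rests on a quoted theorem. Step~2 is one paragraph, and it replaces both theorems together with their proofs. It also replaces the separate arguments for the two extensions (Table~\ref{tab:inputs}).

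\begin{table}[ht]
\centering\small
\caption{Results quoted in the proofs of \citet{chlon2026}. In each row, the count of Step~2 takes the place of the whole right-hand entry.}\label{tab:inputs}
\medskip
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{9.4cm}@{}}
\toprule
Statement & Quoted in the original proof\\
\midrule
Main theorem (their 3.1) & Eckart--Young; Schur's description of the commuting matrices\\[2pt]
Repeated blocks (their A.3) & Eckart--Young, globally and in each multiplicity space; Schur's description with multiplicities\\[2pt]
Attention heads (their 4.2) & Eckart--Young--Mirsky for operators; the isotypic decomposition of $L^2(\mu)$ under a compact group; Schur's description with multiplicities\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} \emph{The price of symmetry.} The model, the formula, the reductions to squared error and the optimal truncations are due to \citet{chlon2026}. We know of no other proof of their theorem. \emph{Equivariant low-rank approximation.} \citet{kohn2023} treat cyclic permutation groups, \citet{ordonez2025} truncate equivariant conditional expectation operators, and \citet{hoyos2026} prove Eckart--Young theorems over finite group algebras and on representation spaces. All three first block-diagonalise and then apply Eckart--Young. The group-algebra theorem of \citet{hoyos2026} allows blocks of complex and quaternionic type, so we do not claim that optimal truncation for such blocks is new. \emph{Eigenvalue inequalities.} Testing on a vector that lies both in a given subspace and in a span of leading eigenvectors is the standard route to the inequalities of \citet{weyl1912}, and from them to the low-rank approximation theorem of \citet{mirsky1960}; see \citet{li2020} for an elementary proof of the latter. Summing over an orthonormal basis adapted to a chain of such spans is the argument behind the extremal principle of \citet{hersch1962}; see also \citet{wielandt1955} and the survey of \citet{fulton2000}. The first inequality in \eqref{eq:bound} is that argument applied to $\ker M$, and we claim no novelty for it in the case of the trivial group. \emph{Composition series.} Intersecting an invariant subspace with a chain whose quotients are irreducible is a familiar step in proofs of the Jordan--H\"older theorem. Our contribution is to run these two classical arguments on the same chain, where together they produce the knapsack directly.

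\paragraph{Limitations.} Like the original, the proof needs the excess loss to be a squared Frobenius or Hilbert--Schmidt distance. It says nothing about the Bernoulli and softmax losses that \citet{chlon2026} also study.

\section*{Impact Statement}

This note simplifies the proof of a known result about symmetric models. It introduces no data or system, and we expect its use to be in teaching and in further theory.

\begin{thebibliography}{12}

\bibitem[Chlon and Chlon(2026)]{chlon2026}
M.~Chlon and L.~Chlon.
Symmetry breaking is the price of finite capacity.
arXiv:2610.36138, 2026.

\bibitem[Eckart and Young(1936)]{eckart1936}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Fulton(2000)]{fulton2000}
W.~Fulton.
Eigenvalues, invariant factors, highest weights, and Schubert calculus.
\emph{Bull. Amer. Math. Soc.}, 37:209--249, 2000. arXiv:math/9908012.

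\bibitem[Hersch and Zwahlen(1962)]{hersch1962}
J.~Hersch and B.~Zwahlen.
\'Evaluations par d\'efaut pour une somme quelconque de valeurs propres $\gamma_k$ d'un op\'erateur $C=A+B$ \`a l'aide de valeurs propres $\alpha_i$ de $A$ et $\beta_j$ de $B$.
\emph{C. R. Acad. Sci. Paris}, 254:1559--1561, 1962.

\bibitem[Hoyos et~al.(2026)]{hoyos2026}
P.~Hoyos, S.~Ubaru, D.~Huh, V.~Kalantzis, K.~L. Clarkson, M.~Kilmer, H.~Avron and L.~Horesh.
Exact symmetry as algebra: group-structured tensors that enforce physical selection rules.
arXiv:2605.20440, 2026.

\bibitem[Kohn et~al.(2023)]{kohn2023}
K.~Kohn, A.-L. Sattelberger and V.~Shahverdi.
Geometry of linear neural networks: equivariance and invariance under permutation groups.
arXiv:2309.13736, 2023.

\bibitem[Li and Strang(2020)]{li2020}
C.-K. Li and G.~Strang.
An elementary proof of Mirsky's low rank approximation theorem.
\emph{Electron. J. Linear Algebra}, 36:694--697, 2020.

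\bibitem[Mirsky(1960)]{mirsky1960}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms.
\emph{Quart. J. Math.}, 11:50--59, 1960.

\bibitem[Ordo\~nez-Apraez et~al.(2025)]{ordonez2025}
D.~Ordo\~nez-Apraez, V.~R. Kosti\'c, A.~Fr\"ohlich, V.~Brandt, K.~Lounici and M.~Pontil.
Representation learning for equivariant inference with guarantees.
arXiv:2505.19809, 2025.

\bibitem[Reed and Simon(1980)]{reed1980}
M.~Reed and B.~Simon.
\emph{Methods of Modern Mathematical Physics I: Functional Analysis}.
Academic Press, revised edition, 1980.

\bibitem[Weyl(1912)]{weyl1912}
H.~Weyl.
Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen.
\emph{Math. Ann.}, 71:441--479, 1912.

\bibitem[Wielandt(1955)]{wielandt1955}
H.~Wielandt.
An extremum property of sums of eigenvalues.
\emph{Proc. Amer. Math. Soc.}, 6:106--110, 1955.

\end{thebibliography}

\end{document}
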